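# Forward and Backward Reachability Characterize the Lipschitz Limits of Smooth Control Barrier Functions for Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) is a fixed point of the backward reachability backup and, as Choi et al. observed, of the discounted forward reachability backup. We prove a converse for control-affine systems with one bounded input, any number of states, and bounded disturbances in the drift. A locally Lipschitz function is a uniform limit, on compact sets, of smooth solutions of the barrier constraint if and only if both backups fix it. The result is stable. If the two backups of an $L$-Lipschitz function differ by at most $\Delta$ near a compact set, its distance to the smooth CBFs on that set is $O(\Delta+\sqrt{L\Delta})$, and the approximating CBFs come with an explicit Lipschitz feedback. For these systems we deduce necessary and sufficient conditions for a strict CBF to exist between a compact initial set and a bounded open constraint set, and for a bounded open set to be invariant under locally Lipschitz feedback. The square root is optimal. The characterization extends to Hölder exponents above $1/2$ and fails at $1/2$. It also fails for every disturbance-free control-affine system with a point where the inputs span at least two directions and the drift lies outside their span.

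## 1 Introduction

Safe control relies on two kinds of scalar certificates. Hamilton–Jacobi (HJ) value functions can be computed systematically, but they are nonsmooth and their optimal policies are discontinuous. *Control barrier functions* (CBFs) [1] are differentiable and, when strict, admit Lipschitz controllers, but they are hard to construct. This article asks when a certificate of the first kind can be turned into one of the second.

Backward reachability gives one necessary condition: a CBF is its own control barrier-value function [2]. The continuous functions with this property are the viscosity CBFs of Hirsch, Fisac and Herbert [3]. Choi et al. [4] found a second necessary condition: a CBF is also its own discounted *forward* reachability value function. They recover a CBF from such a value function only when it is already continuously differentiable, and they single out the role of differentiability as needing further study.

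We show that, for single-input systems, these two conditions are all that differentiability imposes on a Lipschitz function, up to an arbitrarily small uniform error (Table 1). Mollification cannot prove this. The gradients allowed by the barrier constraint form a nonconvex set, so averaging them can violate the constraint. Our proof instead uses the order of points on the line spanned by the input vector.

The contributions are the following. The first two concern control-affine systems with one bounded input and a disturbed drift.

1. We bound the distance from a Lipschitz function to the CBFs above and below in terms of the gap between its forward and backward reachability values (Theorems 1 and 2). A function that is Hölder with exponent above $1/2$ is a limit of CBFs exactly when this gap vanishes (Theorem 3).
2. We derive converse theorems for bounded safe sets whose hypotheses involve neither a differentiable function nor a continuous controller (Theorems 4 and 5).
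3. We show that the square root in the bound and the Hölder threshold are optimal, and that the restriction to one input cannot be dropped (Propositions 2 and 3).

Section 2 gives background. Section 3 presents the characterization and the examples, and Section 4 the converse theorems. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the Appendix.

*Notation:* $B_r$ is the closed Euclidean ball of radius $r$ about the origin, $s_+=\max\{s,0\}$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. The letter $\kappa$ denotes constants depending only on the state dimension $n$ and on the numbers $M,\gamma$ introduced below.

**Table 1.** Conditions for a Lipschitz function $h$ to be a limit of CBFs of a single-input system. The negative entries are justified in Section 3.3.

| Condition on $h$ | Necessary | Sufficient |
|---|---|---|
| Fixed by backward reachability [2, 3] | yes | no |
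| Fixed by forward reachability [4] | yes | no |
| Barrier constraint at all Clarke gradients (cf. [5, 6]) | no | yes |
| **Fixed by both (this article)** | **yes** | **yes** |

## 2 Background

### 2.1 Control Barrier Functions

Consider the system

$$\dot x=f(x,u,d):=f_0(x,d)+u\,g(x),\qquad x\in\mathbb R^n,\quad u\in[-1,1],\quad d\in D,\tag{1}$$

where $D$ is a compact subset of a Euclidean space and all signals are measurable.

**Assumption 1.** The map $f_0$ is continuous. For some $M\ge1$, the fields $g$ and $f_0(\cdot,d)$, $d\in D$, are bounded by $M$ and $M$-Lipschitz.

This assumption is in force throughout. On bounded regions, locally Lipschitz data are reduced to it by a cutoff. Fix $\gamma>0$. The *barrier constraint* is

$$\max_{u}\min_{d\in D}\ \nabla W(x)\cdot f(x,u,d)+\gamma W(x)\ge0.\tag{2}$$

**Definition 1.** A function $W$ is a *CBF on* a compact set $K$ if it is $C^1$ near $K$ and satisfies (2) on $K$. It is *strict* if the inequality is strict. A feedback $k$ *realizes* $W$ on $K$ if

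$$\nabla W(x)\cdot f(x,k(x),d)+\gamma W(x)>0\qquad\text{for all }x\in K,\ d\in D.$$

For continuous $h$, set

$$\operatorname{dist}(h;K):=\inf\Big\{\max_K|W-h| \;:\; W\text{ is a CBF on }K\Big\}.$$

This definition concerns only the barrier constraint. The usual further requirements are that $K$ contain $\{W\ge0\}$ and that zero be a regular value. Both are met in Theorem 4.

### 2.2 Backward and Forward Reachability

For continuous $h$ and $\tau>0$, define

$$\mathcal B_\tau h(x):=\inf_{\xi}\sup_{u(\cdot)}\min_{0\le t\le\tau}e^{\gamma t}h(x(t)),\qquad 
\mathcal F_\tau h(x):=\sup_{\xi^-}\inf_{u(\cdot)}\max_{-\tau\le t\le0}e^{\gamma t}h(x(t)).$$

Here $x(\cdot)$ solves (1) with $x(0)=x$. The disturbance strategies $\xi$ and $\xi^-$ are non-anticipative in forward and in reversed time, respectively. The function $\mathcal B_\tau h$ is the backward reachability value of [2]. The function $\mathcal F_\tau h$ is the forward reachability Bellman backup of [4], applied to $h$ with target $h$. Taking $t=0$ shows that $\mathcal B_\tau h\le h\le\mathcal F_\tau h$.

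## 3 Two-Sided Reachability Analysis

### 3.1 The Reachability Gap

**Definition 2.** The *reachability gap* of $h$ on a compact set $K$ is

$$\Delta_\tau(h;K):=\sup_{x\in K}\big(\mathcal F_\tau h(x)-\mathcal B_\tau h(x)\big).$$

The function $h$ is *two-sided* on an open set $O$ if, for every compact $K\subset O$, there is $\tau>0$ with $\Delta_\tau(h;K)=0$.

The gap is nondecreasing in $\tau$ and $K$, and positively homogeneous in $h$. Put

$$\tau_0:=\min\{1/(50M),\,1/(20\gamma)\}.$$

Speeds are at most $2M$ and $e^{\gamma\tau_0}<2$. Hence, for $\tau\le\tau_0$,

$$|\Delta_\tau(h;K)-\Delta_\tau(h';K)|\le3\max_{K+B_{2M\tau}}|h-h'|.\tag{3}$$

A fixed disturbance signal is a non-anticipative strategy. So for every $x\in K$, every $\Delta'>\Delta_\tau(h;K)$ and every disturbance signal, some control gives a trajectory $y$ with $y(0)=x$ and

$$e^{\gamma t}h(y(t))\ge h(x)-\Delta'\ \text{ on }[0,\tau],\qquad e^{\gamma t}h(y(t))\le h(x)+\Delta'\ \text{ on }[-\tau,0].\tag{4}$$

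The next proposition is a local form of the necessary conditions in [2, 4].

**Proposition 1.** If $W$ is a CBF on $K+B_{2M\tau}$, then $\Delta_\tau(W;K)=0$.

*Proof.* The input $\operatorname{sgn}(\nabla W\cdot g)$ is maximizing in (2) for all $d$ at once. Apply it in sample-and-hold form with mesh $\delta$. Against a non-anticipative strategy, this defines a control signal interval by interval. Uniform continuity gives $\frac{d}{dt}\big[e^{\gamma t}W(x(t))\big]\ge-o(1)$ as $\delta\to0$, so $\mathcal B_\tau W=W$ on $K$. On $[-\tau,0]$, sampling at the later end of each interval gives the same inequality, so $\mathcal F_\tau W=W$ on $K$. ∎

### 3.2 From a Small Gap to a Smooth CBF

**Theorem 1 (Construction).** Consider the single-input system (1). Let $h:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz with $L>0$, let $K$ be compact, and let $0<\tau\le\tau_0$. Put

$$\Delta:=\Delta_\tau(h;K+B_{50M\tau}),\qquad \varepsilon:=L\tau+\Delta/\tau.$$

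There are $W\in C^\infty(\mathbb R^n)$ and a $\tau^{-2}$-Lipschitz feedback $k:\mathbb R^n\to[-1,1]$ realizing $W$ on $K$ such that, on $\mathbb R^n$,

$$h\le W\le h+\kappa\varepsilon,\qquad \|\nabla W\|\le\kappa\varepsilon/\tau,\qquad\|\nabla^2W\|\le\kappa\varepsilon/\tau^3.$$

*Proof.* See Appendix 7.1. ∎

The feedback is explicit. Set

$$\ell:=40\tau,\qquad A:=10(\Delta+250M^2L\tau^2),\qquad\beta(s):=A\min\{1,(1-s/\ell)_+\}.$$

For $s\in\mathbb R$, let

$$a(x,s):=h(x+sg(x))-\beta(s),\qquad b(x,s):=h(x+sg(x))+\beta(s).$$

Then define

$$P(x):=\max_{0\le s\le\ell}\min\Big\{a(x,s),\min_{0\le r\le s}b(x,r)\Big\},\qquad\sigma:=\frac{P-h}{A},\qquad k:=\operatorname{sat}(4\sigma).\tag{5}$$

Along the input line through $x$, the functions $a$ and $b$ are the floor and ceiling of a corridor around the graph of $h$. The corridor closes at $s=\ell$, and $P(x)$ is the height of the horizontal segment that reaches farthest into it from $s=0$. Evaluating $k(x)$ requires only the values of $h$ on one short segment.

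The two reachability conditions play complementary roles. The backward condition keeps a high point of the floor from sinking. The forward condition traces every low point of the ceiling to an earlier low point. If $e^{\gamma t}P(x(t))$ dropped quickly, two such points would have to exchange their order on the line. They would then meet, putting the floor above the ceiling.

**Theorem 2 (Distance to the CBFs).** For system (1), let $h$ be $L$-Lipschitz with $L>0$, let $K$ be compact, and put $\Delta:=\Delta_{\tau_0}(h;K+B_1)$. Then

$$\operatorname{dist}(h;K)\le\kappa\big(\Delta+\sqrt{L\Delta}\big),\qquad\Delta\le3\operatorname{dist}(h;K+B_2).$$

*Proof.* For the first bound, apply Theorem 1 with $\tau=\min\{\tau_0,\sqrt{\Delta/L}\}$, or let $\tau\to0$ if $\Delta=0$. The second follows from (3) and Proposition 1. ∎

**Theorem 3 (Characterization).** For system (1), let $h:\mathbb R^n\to\mathbb R$ be continuous and locally $\alpha$-Hölder on an open set $O$, where $1/2<\alpha\le1$. The following are equivalent.

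1. $h$ is two-sided on $O$.
2. $\operatorname{dist}(h;K)=0$ for every compact $K\subset O$.
3. For every compact $K\subset O$ and every $\eta>0$, some $W\in C^\infty(\mathbb R^n)$ satisfies $h\le W\le h+\eta$ on $K$ and is realized on $K$ by a Lipschitz feedback.

*Proof.* Statement 3 implies statement 2, which implies statement 1 by (3) and Proposition 1.

Assume statement 1. Let $K'\subset O$ be a compact neighborhood of $K$, and let $H>0$ be a Hölder constant of $h$ on $K'$. The function

$$h_\tau(x):=\max_{y\in K'}\big[h(y)-L\|x-y\|\big],\qquad L:=H\tau^{2\alpha-2},\tag{6}$$

is $L$-Lipschitz. Since $Hr^\alpha\le Lr$ for $r\ge\tau^2$, we have $h\le h_\tau\le h+H\tau^{2\alpha}$ on $K'$. For small $\tau$, (3) gives $\Delta_\tau(h_\tau;K+B_{50M\tau})\le3H\tau^{2\alpha}$. Theorem 1 then applies to $h_\tau$ with $\varepsilon\le4H\tau^{2\alpha-1}$, which tends to zero. ∎

### 3.3 Example: Passing an Obstacle

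Consider $\dot\theta=1$, $\dot y=u$. The function $e^{-\gamma\theta}(|y|-\theta)$ is fixed by $\mathcal B_\tau$, because the state can move away from the axis at unit speed. It is not fixed by $\mathcal F_\tau$ at the origin. Symmetrically, $e^{-\gamma\theta}(-|y|-\theta)$ is fixed by $\mathcal F_\tau$ but not by $\mathcal B_\tau$. So neither condition suffices alone.

Now take $h=(|y|-\theta_+)_+$. Every point lies on a trajectory along which $h$ is constant: use $u=0$ while $\theta<0$ and a suitable constant afterwards. As $h\ge0$, it is two-sided, and Theorem 3 applies.

However, any radial mollification of $h$ has $(\partial_\theta,\partial_y)$-gradient $(-1/4,0)$ at the origin. It therefore violates (2) by nearly $1/4$ when the radius is small. The Clarke gradient of $h$ at the origin contains $(-1,0)$, which also violates (2).

### 3.4 Example: Double Integrator

Consider the double integrator with a clock,

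$$\dot\theta=1,\qquad\dot p=v,\qquad\dot v=u,\tag{7}$$

with $\dot p$ saturated for $|v|\ge10$ so that Assumption 1 holds. Let $K=[-2,2]^3$ and

$$h:=e^{-\gamma\theta}\Big(\varphi(p,v)-\frac\theta4\Big),\qquad\varphi(p,v):=\frac{pv}{v^2+|p|},\qquad\varphi(0,0):=0.$$

**Proposition 2 (Both exponents are optimal).** For system (7):

1. The function $h$ is locally $1/2$-Hölder and two-sided on $\{|v|<10\}$, but $\operatorname{dist}(h;K)\ge e^{-\gamma}/8$.
2. There is $c>0$ such that, for every small $\tau>0$, some $1$-Lipschitz function $\hat h$ has $\Delta_{\tau_0}(\hat h;K+B_1)\le3\tau^2$ and $\operatorname{dist}(\hat h;K)\ge c\tau$.

*Proof.* See Appendix 7.2. ∎

### 3.5 Several Inputs

Definitions 1 and 2 make sense for any number of inputs, but the characterization does not carry over.

**Proposition 3.** Consider $\dot x=f_0(x)+\sum_{i=1}^m u_ig_i(x)$ with $u\in[-1,1]^m$ and bounded Lipschitz fields. Suppose the vectors $g_i(x_0)$ span a space of dimension at least two that does not contain $f_0(x_0)$. Then some piecewise linear function $h$ is two-sided near $x_0$ and has $\operatorname{dist}(h;K)>0$ for every compact neighborhood $K$ of $x_0$.

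*Proof.* See Appendix 7.2. ∎

## 4 Two-Sided Functions and the Existence of CBFs

### 4.1 CBFs Between an Initial Set and a Constraint Set

The design problem of [4] asks for a CBF whose safe set contains an initial set $C$ and lies in a constraint set $X$.

**Theorem 4.** For system (1), let $C$ be nonempty and compact, and let $X$ be bounded and open. The following are equivalent.

1. Some $W\in C^\infty(\mathbb R^n)$ is a strict CBF on $S=\{W\ge0\}$, and $C\subset S\subset X$.
2. Some locally Lipschitz $h:\mathbb R^n\to\mathbb R$ is two-sided on a neighborhood of $Z=\{h\ge0\}$, and $C\subset Z\subset X$.

In statement 1, strictness makes zero a regular value of $W$.

*Proof.* Under statement 1, (2) holds near the compact set $S$. Proposition 1 then gives statement 2 with $h=W$.

Conversely, let $h$ be two-sided on an open set $O\supset Z$. Choose an open set $N$ and a compact set $K$ with $Z\subset N$, $\overline N\subset\operatorname{Int}K$ and $K\subset X\cap O$. Choose $\eta>0$ with $h\le-2\eta$ on $K\setminus N$, and take $W$ from Theorem 3.

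Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one on $N$ and supported in $K$. The function $\chi W-(1-\chi)$ is negative outside $N$, equals $W$ on $N$, and is nonnegative on $Z$. It satisfies statement 1. ∎

Theorem 1 also bounds the complexity of the CBFs that have to be searched for.

**Corollary 1.** For system (1), let $K$ be compact and let $h$ be $L$-Lipschitz, $L>0$, with $\Delta_{\tau_0}(h;K+B_1)=0$. For every $0<\tau\le\tau_0$, some polynomial of degree at most $\kappa_K\tau^{-3}$ is a strict CBF on $K$ and lies within $\kappa L\tau$ of $h$ on $K$. The constant $\kappa_K$ depends only on $n,M,\gamma$ and $K$.

*Proof.* Theorem 1 gives $W$ with $\|\nabla W\|\le\kappa L$ and $\|\nabla^2W\|\le\kappa L\tau^{-2}$. Let $Q\supset K$ be a cube. By the multivariate Jackson theorem [7], any $C^2$ function $\psi$ is within $\kappa_QN^{-1}\|\psi\|_{C^2(Q+B_1)}$ of a polynomial of degree at most $N$ in the $C^1(Q)$ norm. Applied to $W$ minus a constant, this gives a polynomial of the stated degree within $L\tau$ of $W$ in $C^1(Q)$. Adding $(2M+\gamma)L\tau/\gamma$ restores the strict inequality. ∎

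By Proposition 1, this applies to every $L$-Lipschitz CBF on $K+B_2$, whatever the modulus of continuity of its gradient.

### 4.2 Invariance of a Prescribed Open Set

If the feedback is required to be regular only inside the safe set, the set need not be changed at all.

**Theorem 5.** For system (1), let $\Omega$ be nonempty, bounded and open. The following are equivalent.

1. Under some locally Lipschitz feedback $k:\Omega\to[-1,1]$, every solution starting in $\Omega$ stays in $\Omega$ for all $t\ge0$ and all disturbance signals.
2. $\Omega=\{h>0\}$ for a continuous $h:\mathbb R^n\to[0,\infty)$ that is locally Lipschitz and two-sided on $\Omega$.

*Proof.* See Appendix 7.3. ∎

**Remark 1.** Let $V_\gamma$ be the forward reachability value function of [4] for a bounded Lipschitz target, with $\gamma$ larger than the Lipschitz constant of $f$. By [4], it is Lipschitz, nonnegative, and positive exactly on the inevitable forward reachable tube. Iterating its dynamic programming principle over short steps gives $\mathcal F_\tau V_\gamma=V_\gamma$.

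For system (1), the single further identity $\mathcal B_\tau V_\gamma=V_\gamma$ therefore makes $V_\gamma$ a limit of smooth CBFs. If the tube is bounded, it also makes the tube invariant under locally Lipschitz feedback. Neither $V_\gamma$ nor the boundary of the tube needs to be differentiable.

## 5 Discussion

The closest works are [3] and [4], each of which studies one of the two fixed-point conditions. It is shown in [3] that limits of CBFs are viscosity CBFs. Theorem 3 identifies which Lipschitz functions are such limits when there is one input.

Converse theorems for safety construct barrier functions for robustly safe systems without control [8, 9], or from a given locally Lipschitz safe controller [10]. The soft-minimum smoothing of [11] also starts from such a controller. In our results the controller is part of the conclusion. The hypothesis supplies only the individual trajectories (4), with no continuity in the base point.

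Brockett-type obstructions to CBFs were found in [12, 13]. For system (1), Theorem 4 shows that any obstruction to a strict CBF between $C$ and $X$ already obstructs the two reachability conditions. The obstruction in Proposition 3 comes from a saddle, which tests from above and below do not detect. Vichery's homological subdifferential [14] is designed to detect such points.

The principle that forward and backward solvability together yield regularity appears in [15] for solutions of convex HJ equations. Smoothing of subsolutions of convex HJ equations is well developed [16], but there the admissible gradients form a convex set. Without disturbances, the barrier constraint is the opposite inequality.

Two ingredients of our proof are borrowed. The max–min expression in (5) is a form of the play operator of hysteresis theory [17], or two-sided Skorokhod map [18], with a narrowing interval. The passage from a closed-loop value function to a smooth one follows converse Lyapunov theory [19]. The new step is Lemma 2, which turns the two reachability conditions into a guarantee for the feedback (5).

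## 6 Conclusions

For single-input control-affine systems, two HJ computations determine whether a Lipschitz function is a limit of smooth CBFs. Their difference controls the distance to the CBFs with the optimal exponent. The reachability gap can thus serve as a derivative-free objective for CBF design, and Theorem 1 converts a verified bound on it into a CBF and a controller.

We do not give an efficient method for minimizing the gap. We also do not claim that the gain $\tau^{-2}$ or the degree $\tau^{-3}$ is optimal. With several inputs, further conditions are needed, and finding a complete list remains open.

## 7 Appendix

### 7.1 Proof of Theorem 1

We use the notation of (5). For $0\le s\le\ell$, the map $x\mapsto h(x+sg(x))$ is $2L$-Lipschitz, because $M\ell\le1$. Hence $P$ is $2L$-Lipschitz and

$$\operatorname{Lip}(\sigma)\le 3L/A\le\tau^{-2}/800.\tag{8}$$

In particular, $k$ is $\tau^{-2}$-Lipschitz.

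**Lemma 1 (Contact points).** For each $x$ there are $s_a,s_b\in[0,\ell]$ such that

$$a(x,s_a)=P(x)\le b(x,r)\ \text{ for }r\in[0,s_a],\qquad b(x,s_b)=P(x)\ge a(x,r)\ \text{ for }r\in[0,s_b].$$

In particular, $|P-h|\le A$.

*Proof.* The function $\bar a(s):=\max_{[0,s]}a(x,\cdot)$ is continuous and nondecreasing. The function $\underline b(s):=\min_{[0,s]}b(x,\cdot)$ is continuous and nonincreasing. We have $\bar a(0)<\underline b(0)$, and $\bar a(\ell)\ge\underline b(\ell)$ because $\beta(\ell)=0$. So they take a common value $c$ at some $s^*\in[0,\ell]$.

On $[0,s^*]$ we have $a\le c\le b$, and both bounds are attained, say at $s_a$ and $s_b$. The expression maximized in (5) is at most $c$ for $s\le s^*$ by its first term, and for $s\ge s^*$ by its second. It equals $c$ at $s_a$. Thus $P(x)=c$. Taking $r=0$ gives the last claim. ∎

Let $G$ be the open $\tau$-neighborhood of $K$. Call a path $x:[0,T]\to G$ *admissible* if

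$$\dot x=f(x,u,d)+w$$

for a control $u$, a disturbance $d$ and an integrable perturbation $w$, where

$$u(t)=\operatorname{sgn}\sigma(x(t))\quad\text{whenever }|\sigma(x(t))|\ge1/2.\tag{9}$$

**Lemma 2 (No crossing).** If an admissible path has $T\le\tau$ and $\int_0^T\|w\|\le\tau^2$, then

$$e^{\gamma T}P(x(T))\ge P(x(0))-A.$$

*Proof.* Suppose not. Write $\tilde P(t)=e^{\gamma t}P(x(t))$, $\tilde a(t,s)=e^{\gamma t}a(x(t),s)$ and $\tilde b(t,s)=e^{\gamma t}b(x(t),s)$. Put $c=\tilde P(0)$. Let $t_1$ be the first time at which $\tilde P=c-A$, and let $t_0$ be the last earlier time at which $\tilde P=c$. All times below lie in $[t_0,t_1]$, where

$$c-A\le\tilde P(t)\le c.\tag{10}$$

*Step 1: Following another trajectory on the input line.* Let $t_*\in\{t_0,t_1\}$, $s_*\in[0,\ell]$ and $\bar x=x(t_*)$. Let $y$ solve (1) with some control $\bar u$, the same disturbance $d$, and $y(t_*)=\bar x+s_*g(\bar x)$. Define its *offset* by

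$$s(t):=s_*+\int_{t_*}^t(\bar u-u).$$

Then $\|x(t)-\bar x\|\le3M\tau$, $\|y(t)-\bar x\|\le42M\tau$ and $|s(t)|\le42\tau$. The function $q=y-x-s\,g(\bar x)$ vanishes at $t_*$ and satisfies

$$\dot q=f_0(y,d)-f_0(x,d)+\bar u\,\big(g(y)-g(\bar x)\big)-u\,\big(g(x)-g(\bar x)\big)-w.$$

So $\|\dot q\|\le90M^2\tau+\|w\|$, and $\|q\|\le91M^2\tau^2$. Also $|s|\,\|g(x)-g(\bar x)\|\le126M^2\tau^2$. Therefore

$$\|y(t)-x(t)-s(t)g(x(t))\|\le217M^2\tau^2.\tag{11}$$

The function $\beta$ is $(A/\ell)$-Lipschitz with values in $[0,A]$, and $|s(t)-s_*|\le2\tau$. Hence

$$\big|e^{\gamma t}\beta(s(t))-e^{\gamma t_*}\beta(s_*)\big|\le4\tau A/\ell+2\gamma\tau A\le A/5.\tag{12}$$

*Step 2: Choosing two trajectories.* In Step 1 we have $y(t_*)\in K+B_{50M\tau}$. So (4) applies at $y(t_*)$, after a time shift, with $\Delta'=\Delta+M^2L\tau^2$. Note that

$$2(\Delta'+217M^2L\tau^2)\le A/5.\tag{13}$$

First take $t_*=t_0$, let $s_*$ be the contact point $s_a$ of $x(t_0)$, and choose $y$ by the first inequality in (4). Call its offset $s(t)$. Since $\tilde a(t_0,s_*)=c$, the estimates (11)–(13) give

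$$\tilde a(t,s(t))\ge c-2A/5.\tag{14}$$

Next take $t_*=t_1$, let $s_*$ be the contact point $s_b$ of $x(t_1)$, and choose $y$ by the second inequality in (4). Call its offset $r(t)$. Since $\tilde b(t_1,s_*)=c-A$, the same estimates give

$$\tilde b(t,r(t))\le c-3A/5.\tag{15}$$

*Step 3: Both offsets are nonnegative.* If $s(t)=0$, then (10) and (14) give

$$e^{\gamma t}\big(h(x(t))-A\big)\ge\tilde P(t)-2A/5,$$

so $\sigma(x(t))\le-3/5$. By (9), $u=-1$ near $t$, and $\dot s=\bar u+1\ge0$ there. Thus $s$ is nondecreasing near each of its zeros. Since $s(t_0)\ge0$, it follows that $s\ge0$ throughout.

Likewise, if $r(t)=0$, then (10) and (15) give $\sigma(x(t))\ge3/5$. Then $u=1$ and $\dot r\le0$ near $t$. Since $r(t_1)\ge0$, it follows that $r\ge0$ throughout.

*Step 4: The offsets cross.* By Lemma 1, $\tilde b(t_0,\cdot)\ge c$ on $[0,s(t_0)]$. Together with (15) and $r(t_0)\ge0$, this forces $r(t_0)>s(t_0)$.

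Similarly, $\tilde a(t_1,\cdot)\le c-A$ on $[0,r(t_1)]$. Together with (14) and $s(t_1)\ge0$, this forces $s(t_1)>r(t_1)$.

So $s(t)=r(t)$ at some time $t$. Because $a\le b$, (14) and (15) then give $c-2A/5\le c-3A/5$, a contradiction. ∎

We now turn this estimate into a differential inequality.

*A value function.* Put $\lambda=3A/(\gamma\tau)$ and $\Lambda=3A/\tau^2$. For an admissible path of any duration $T\ge0$, let

$$J(t):=e^{\gamma t}\big(P(x(t))+\lambda\big)+\Lambda\int_0^te^{\gamma t'}\|w(t')\|\,dt'.$$

We claim that $J(T)\ge J(0)-A$. Cut $[0,T]$ into consecutive pieces, ending a piece as soon as its length reaches $\tau$ or the integral of $\|w\|$ over it reaches $\tau^2$. This produces finitely many complete pieces $[T_j,T_{j+1}]$ and at most one final incomplete piece.

By Lemma 2, the term $e^{\gamma t}P$ loses at most $Ae^{\gamma T_j}$ on the piece starting at $T_j$. The other two terms of $J$ are nondecreasing. On a complete piece, one of them gains at least $3Ae^{\gamma T_j}$. So $J$ gains at least $2Ae^{\gamma T_j}\ge Ae^{\gamma T_{j+1}}$ on each complete piece. The gain on the last complete piece covers the loss on the incomplete one. If there is no complete piece, the loss is at most $A$. This proves the claim.

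For $x\in G$, let $V(x)$ be the infimum of $J(T)$ over all admissible paths starting at $x$, including the path with $T=0$. Then

$$P+\lambda-A\le V\le P+\lambda.\tag{16}$$

Admissible paths can be concatenated. Hence, along each of them,

$$V(x(0))\le e^{\gamma T}V(x(T))+\Lambda\int_0^Te^{\gamma t}\|w(t)\|\,dt.\tag{17}$$

A segment $[x,y]\subset G$, traversed at constant speed in time $T$, is admissible with $u=k(x(t))$, any constant $d$, and $\int\|w\|\le\|x-y\|+2MT$. Letting $T\to0$ in (17) shows that $V$ is $\Lambda$-Lipschitz on every convex subset of $G$.

*Smoothing.* Put $\rho=\tau^2$, and fix $x\in K$ and $d\in D$. By (8), if $\|y-x\|\le2\rho$ and $|\sigma(y)|\ge1/2$, then $k(x)=\operatorname{sgn}\sigma(y)$. So the constant inputs $(k(x),d)$, with $w=0$, give an admissible path for a short time from each $y\in x+B_\rho$. Differentiating (17) gives, for almost every such $y$,

$$\nabla V(y)\cdot f(y,k(x),d)+\gamma V(y)\ge0.$$

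Since $f$ is $2M$-Lipschitz in the state,

$$\nabla V(y)\cdot f(x,k(x),d)+\gamma V(y)\ge-2M\rho\Lambda=-6MA.\tag{18}$$

Let $m_\rho$ be a standard mollifier supported in $B_\rho$. On the open $\tau/2$-neighborhood $G'$ of $K$, define

$$W_0:=V*m_\rho+7MA/\gamma.$$

Averaging (18) over $y$ shows that $k$ realizes $W_0$ on $K$. We have $|V*m_\rho-V|\le\Lambda\rho=3A$ and $\lambda\ge60A$. With (16) and $|P-h|\le A$, this gives

$$h\le W_0\le h+\kappa A/\tau,\qquad\|\nabla W_0\|\le\Lambda,\qquad\|\nabla^2W_0\|\le\kappa\Lambda/\tau^2.$$

The function $W_1=h*m_\rho+L\rho$ satisfies the same bounds on $\mathbb R^n$. Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in $G'$, equal to one near $K$, and with $\|\nabla^j\chi\|\le\kappa\tau^{-j}$ for $j=1,2$. Set $W=\chi W_0+(1-\chi)W_1$. Since $A\le2500M^2\tau\varepsilon$, the function $W$ has all the stated properties. ∎

### 7.2 Proofs of Propositions 2 and 3

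Both proofs use the following observation, which holds for any number of inputs. Suppose $W$ is a CBF on $K$ and $|W-h|\le\eta$ on $K$, where $\eta>0$. Then $W+\eta$ is strict. Patching constant inputs by a partition of unity, as in [20], gives a smooth feedback that realizes it. Under this feedback, $e^{\gamma t}(W+\eta)$ is nondecreasing along trajectories in $K$. Therefore

$$\text{a closed-loop trajectory in }K\text{ that starts in }\{h\ge0\}\text{ stays in }\{h\ge-2\eta\}.\tag{19}$$

*Proof of Proposition 2.* Put $N=v^2+|p|$. The function $\varphi$ is continuous because $|\varphi|\le|v|$. Away from the origin it is $C^1$, with

$$\varphi_p=v^3/N^2,\qquad\varphi_v=p(|p|-v^2)/N^2.$$

Thus $|\varphi_p|\le|p|^{-1/2}$ and $|\varphi_v|\le1$, so $h$ is locally $1/2$-Hölder.

Away from the origin, whenever $up=|p|$ and $|v|<10$,

$$\dot\varphi=\frac{v^4-|p|v^2+p^2}{N^2}=1-\frac{3|p|v^2}{N^2}\ge\frac14.$$

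Every point of the $(p,v)$-plane lies on a double-integrator trajectory, defined for all real times, that satisfies $up=|p|$ and visits the origin at most once. These trajectories follow the level curves of $v^2/2-|p|$. On the zero level they are $(p,v)=\pm(t^2/2,t)$. Along them, while $|v|<10$, the quantity $e^{\gamma t}h=e^{-\gamma\theta(0)}(\varphi-\theta/4)$ is nondecreasing. So $h$ is two-sided on $\{|v|<10\}$.

Now take $W$ and a feedback as in (19). Start from $(\theta,p,v)=(0,p_0,0)$ with $|p_0|\le1$, where $h=0$. For $t\le1$ we have $|v|\le1$ and $|p-p_0|\le1/2$, so the state stays in $K$. The position $p(1)$ depends continuously on $p_0$ and changes sign. Hence $p(1)=0$ for some $p_0$, and there $h=-e^{-\gamma}/4$. By (19), $\eta\ge e^{-\gamma}/8$. This proves statement 1.

For statement 2, use (6) with $\alpha=1/2$ and $K'=K+B_2$. Then $L=H/\tau$ and $|h_\tau-h|\le H\tau$ on $K'$. The function $\hat h=h_\tau/L$ is $1$-Lipschitz. The trajectories above give $\Delta_{\tau_0}(h;K+B_1)=0$, so (3) bounds the gap of $\hat h$ by $3\tau^2$. Positive multiples of CBFs are CBFs, and therefore

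$$\operatorname{dist}(\hat h;K)\ge(e^{-\gamma}/8-H\tau)\,\tau/H.\qquad∎$$

*Proof of Proposition 3.* We may assume that $x_0=0$ and that $g_1(0),g_2(0)$ are independent. Choose linear functionals $\theta,y,z$ dual to $f_0(0),g_1(0),g_2(0)$, with $\theta$ vanishing on every $g_i(0)$. Let

$$h=|y|-|z|-\theta/2.$$

From a point near the origin, use for positive times the constant input with $u_1$ equal to the sign of $y$ at that point and all other components zero. For negative times, use $u_2$ equal to minus the sign of $z$ and all other components zero. Take the sign of zero to be $1$. In both cases $\dot h+\gamma h\ge1/2-o(1)$ near the origin. Hence $h$ is two-sided on a small ball.

Take $W$ and a feedback as in (19), and let $R$ bound $|\dot y|$ over all states and inputs. Start from the points $s\,g_1(0)$ with $|s|\le RT$, where $h=|s|\ge0$. For small $T>0$, chosen independently of $W$, these trajectories stay in $K$ up to time $T$ and satisfy $\dot\theta\ge1/2$.

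By the intermediate value theorem, one of them has $y(T)=0$. There $h\le-T/4$. By (19), $\operatorname{dist}(h;K)\ge T/8$. ∎

### 7.3 Proof of Theorem 5

Assume statement 2. The compact sets $K_j=\{e^{-2j-1}\le h\le e^{-2j}\}$, $j\ge1$, are disjoint and locally finite in $\Omega$. Theorem 3 gives smooth functions $W_j$ with $h\le W_j\le2h$ on $K_j$, realized there by Lipschitz feedbacks $k_j$. Using cutoffs with disjoint, locally finite supports, form a locally Lipschitz $k:\Omega\to[-1,1]$ equal to $k_j$ on each $K_j$.

Suppose a closed-loop solution passes through $K_j$ from the level $e^{-2j}$ to the level $e^{-2j-1}$ in time $T$. Since $e^{\gamma t}W_j$ is nondecreasing in $K_j$, we have $2e^{\gamma T}e^{-2j-1}\ge e^{-2j}$. Thus $T\ge(1-\log2)/\gamma$. Reaching $\partial\Omega$ requires infinitely many such passages, so it cannot happen in finite time. This proves statement 1.

For the converse we use a theorem of Angeli and Sontag [21]. Consider a forward complete system on a Euclidean space with disturbances in a compact set. Suppose its right-hand side is continuous, and locally Lipschitz in the state uniformly in the disturbance. Then there is a smooth proper function $U\ge0$ with $\dot U\le U$ for all states and disturbance values.

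Assume statement 1. Choose a smooth $\psi:\Omega\to[0,\infty)$ that tends to infinity at $\partial\Omega$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with compact support and $\chi(0)=1$. On $\mathbb R^{n+1}$, consider

$$\dot x=\chi\big(z-\psi(x)\big)f(x,k(x),d),\qquad\dot z=\nabla\psi(x)\cdot\dot x$$

for $x\in\Omega$, and the zero field elsewhere. This field vanishes near every point with $x\notin\Omega$, so it is locally Lipschitz. The quantity $z-\psi(x)$ is conserved. Hence $x$ either rests or follows a closed-loop solution slowed by a constant factor, and the system is forward complete.

Take $U$ from the theorem. Set $h(x)=\big(1+U(x,\psi(x))\big)^{-\gamma}$ on $\Omega$ and $h=0$ elsewhere. Properness of $U$ makes $h$ continuous. On $\Omega$ it is smooth and positive, and it satisfies $\nabla h\cdot f(x,k(x),d)\ge-\gamma h$ for all $d$. By Proposition 1, it is two-sided on $\Omega$. ∎
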